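\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,mdframed}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newmdtheoremenv{fthm}[thm]{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diag}{diag}

\title{Necessary and Sufficient Conditions for the Robust Stability of
Time-Varying Systems with Several Sector-Bounded Uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cyrus and Lessard characterized robust boundedness against one sector in one
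semi-inner product. We extend their theorem to any number $m$ of nondegenerate
sectors and to an increasing family of semi-inner products, so that it accounts
for causality. For arbitrary nonlinear plants we obtain an exact criterion on
trajectories. For causal linear plants that form a well-posed loop with some
constant gains inside the sectors, we prove that a uniform closed-loop gain bound
is equivalent to a complementary sector condition with nonincreasing, piecewise
constant weights. The plant need not be time-invariant, stable, finite-dimensional,
or of fading memory. The equivalence holds for every $m$ in continuous time. In
discrete time it holds if $m\le2$ or if the plant is strictly causal or periodic.
The number of pieces is bounded in terms of the sectors and the worst-case gain
alone, and the linear dependence of this bound on $m$ is optimal.
\end{abstract}

%======================================================================
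\section{Introduction}

We study a plant $G$ with $m$ input and $m$ output channels, where channel $i$ is
closed through its own uncertain system $\Phi_i$:
\begin{equation}\label{loop}
e_1=u_1+y_2,\qquad y_1=Ge_1,\qquad e_2=u_2+y_1,\qquad
y_{2,i}=\Phi_ie_{2,i}\quad(i=1,\dots,m).
\end{equation}
Each $\Phi_i$ is known only to lie in a conic sector. The standard stability test
asks that $G$ strictly satisfy the complement of a weighted sum of the sector
inequalities~\cite{zames,moylan}. We ask when a test of this kind is also necessary.

For $m=1$, Cyrus and Lessard~\cite{CL19} formulated a converse for linear relations
on a semi-inner product space, and they later removed the linearity
assumption~\cite{CL23}. Their theorem involves a single semi-inner product. A causal
system must obey its sector inequality on every horizon at once, and, as noted
in~\cite[\S3]{CL23}, the worst-case uncertainty they construct is generally not
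causal. Their way back to causal systems is to assume that the plant is linear and
time-invariant (LTI).

Several sectors bring a second difficulty, since the S-procedure with several
constraints is conservative in general. The classical remedy~\cite{MT,shamma94} is to
add up widely separated time shifts of trajectories. This again relies on
time-invariance.

\paragraph{Main contribution.}
Theorem~\ref{thm:main} deals with both difficulties without using shifts. It concerns
$m$ nondegenerate sectors and an increasing family of semi-inner products. For any
relation $G$, it characterizes robust boundedness by an inequality on trajectories.
Its principal assertion concerns linear $G$ with a continuation property that follows
from nominal well-posedness. If the worst-case gain is $\gamma$, then the time axis
splits into $O(m\gamma^4)$ intervals, each of which either admits constant multipliers
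or is a single discrete step. The implied constant depends only on the conditioning of
the sectors. Thus all the conservatism of piecewise constant multipliers lies in
finitely many steps, and in continuous time there is none.

The proof rests on a counting argument. An interval without multipliers carries a
random trajectory that nearly satisfies all the sectors on average. If there were many
disjoint such intervals, a martingale inequality would yield a single trajectory that
nearly satisfies all the sectors at all times.

Section~\ref{sec:special} treats causal linear plants on $L_{2e}$ and $\ell_{2e}$.
There it suffices to test linear causal uncertainties that give well-posed loops. For
sectors of finite gain, the closed-loop bound need not even be assumed uniform.
Section~\ref{sec:weighted} gives the version for weighted norms.

\paragraph{Related work.}
Converse theorems for LTI plants include~\cite{megretski,MT,shamma94,KvdS,KK}, and a
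periodic S-procedure appears in~\cite{su}. Time-varying multipliers have long been used
in sufficient conditions; see~\cite{FZ} and, for time-varying plants,
\cite{seiler}.

For one norm-bounded uncertainty in discrete time, Shamma~\cite{shamma91} proved a
converse for time-varying plants with fading memory, in terms of an asymptotic gain.
Bounded time-varying plants in discrete time, including structured norm-bounded
perturbations, are studied by operator-algebraic methods in~\cite{feintuch,FM}. These
are the closest antecedents of our linear result, and we do not claim the qualitative
discrete-time small-gain case as new. To our knowledge, the multiplier converse for
several sectors and general time-varying plants in continuous time is new. So is the
bound on the number of pieces, on either time axis.

For nonlinear plants, Freeman~\cite{freeman} showed that a weakened notion of gain makes
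the small-gain condition exact. Our trajectory criterion, which is the elementary part
of Theorem~\ref{thm:main}, is in the same spirit. Describing signals by a family of
seminorms is familiar from graph separation~\cite{safonov}. The causal interpolation in
Appendix~\ref{app:cor} is a finite form of a lemma of Lance~\cite{lance}.

%======================================================================
\section{Main result}\label{sec:main}

\paragraph{Semi-inner products.}
Let $\T\subseteq[0,\infty)$ be a closed set containing $0$ and at least one other point.
All times belong to $\T$, except that the right endpoint of an interval $(s,t]$ may be
$\infty$ when $\T$ is unbounded. A \emph{jump} is an interval $(s,t]$ whose endpoints are
consecutive points of $\T$.

A \emph{timed space} is a real or complex vector space $\X$ with semi-inner products
$\ip{\cdot}{\cdot}_t$, $t\in\T$, that have two properties.
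\begin{enumerate}[label=(T\arabic*)]
\item For each $x$, the function $t\mapsto\norm{x}_t$ is continuous and nondecreasing
on $\T$, and $\norm{x}_0=0$.
\item For each $x$ and $t$ there is a \emph{truncation} $x|_t\in\X$ with
$\norm{x-x|_t}_t=0$ and $\norm{x|_t}_T=\norm{x}_t$ for all $T\ge t$.
\end{enumerate}
For $s\le t$, the difference
$\ip{\cdot}{\cdot}_{s,t}:=\ip{\cdot}{\cdot}_t-\ip{\cdot}{\cdot}_s$ is a semi-inner
product. We say that $x$ is \emph{at rest until $s$} if $\norm{x}_s=0$, and that it
\emph{vanishes after $s$} if $\norm{x}_{s,t}=0$ for all $t\ge s$. Inner products of
tuples are summed over components, and scalar matrices act on tuples in the usual way.

\paragraph{Relations.}
Fix indefinite Hermitian $2\times2$ matrices $M_1,\dots,M_m$; this is what we mean by
nondegenerate sectors. Scale them so that $\norm{M_i}\le1$, and put
$\nu:=\max_i\norm{M_i^{-1}}$. A relation $\Phi_i\subseteq\X\times\X$ \emph{lies in its
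sector} if
\[
\ip{\varphi}{M_i\varphi}_t\ge0\qquad\text{for all }\varphi\in\Phi_i\text{ and }t\in\T .
\]
The plant is a relation $G\subseteq\X^m\times\X^m$, and~\eqref{loop} is read as
$(e_1,y_1)\in G$ and $(e_{2,i},y_{2,i})\in\Phi_i$. A \emph{trajectory} is a pair
$g=(\eta,\xi)$ with $(\xi,\eta)\in G$, so the output comes first. Its $i$th channel is
$g_i=(\eta_i,\xi_i)$. For any $g\in\X^m\times\X^m$ define
\[
q_{i,t}(g):=\ip{g_i}{M_ig_i}_t,\qquad
D_T(g):=\sum_{i=1}^m\max_{t\le T}\bigl(-q_{i,t}(g)\bigr).
\]
The \emph{deficit} $D_T(g)$ adds up the worst violation of each sector up to time $T$.
It satisfies $0\le D_T(g)\le\norm{g}_T^2$.

We call $G$ \emph{linear} if it is a subspace. We call it \emph{continuable} if there
are scalars $\kappa_i$ with
$\left[\begin{smallmatrix}1\\\kappa_i\end{smallmatrix}\right]^*M_i
\left[\begin{smallmatrix}1\\\kappa_i\end{smallmatrix}\right]\ge0$
for which the following holds. Let $\F_s$ be the set of trajectories such that every
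$\xi_i-\kappa_i\eta_i$ vanishes after $s$. Then for every trajectory $g$ and time $s$
there is $f\in\F_s$ with $\norm{f-g}_s=0$. We call $f$ a \emph{continuation of $g$ from
$s$}. In words, the loop can be closed with the gains $\kappa_i$ at any moment. No bound
on $f$ is assumed.

Finally, for $\delta>0$, an interval $(s,t]$ is \emph{$\delta$-separated} if there is
$\lambda\in[0,1]^m$ such that
\begin{equation}\label{sep}
\sum_{i}\lambda_iq_{i,T}(g)\le-\delta\norm{g}_T^2
\quad\text{for all trajectories $g$ at rest until $s$ and all $T\le t$.}
\end{equation}
It is \emph{separated} if this holds for some $\delta>0$. For a causal linear operator in
discrete time, separation of a jump is a matrix inequality on the direct feedthrough at
that step.

\begin{fthm}[Main result]\label{thm:main}
Let $\X$ be a timed space, let $M_1,\dots,M_m$ be as above, and let $G$ be a relation on
$\X^m$. Consider the following statements.
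\begin{enumerate}[label=(\roman*)]
\item There are a finite partition $0=t_0<\dots<t_K=\sup\T$, weights
$\lambda_{i1}\ge\dots\ge\lambda_{iK}>0$, and Hermitian matrices $N_{ik}$ with
$\lambda_{ik}M_i+N_{ik}\prec0$, such that
\[
\sum_{k=1}^K\sum_{i=1}^m\ip{g_i}{N_{ik}g_i}_{t_{k-1}\wedge T,\;t_k\wedge T}\ge0
\quad\text{for all trajectories $g$ and all $T\in\T$.}
\]
\item There is $\gamma>0$ such that, for all relations $\Phi_i$ lying in their sectors,
every solution of~\eqref{loop} satisfies $\norm{y}_T\le\gamma\norm{u}_T$ for all $T\in\T$.
\item There is $\varepsilon\in(0,1]$ such that $D_T(g)\ge\varepsilon\norm{g}_T^2$ for all
trajectories $g$ and all $T\in\T$.
\end{enumerate}
Then:
\begin{enumerate}[label=(\alph*)]
\item For every $G$, we have (i)$\implies$(ii)$\iff$(iii). One may take
$\gamma=4/\varepsilon$ given $\varepsilon$, and $\varepsilon=\nu^{-1}(1+\gamma)^{-2}$
given $\gamma$.
\item If $G$ is linear and continuable and (iii) holds, the time axis has a partition into
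\[
K\le1+360\,m/\varepsilon^2
\]
intervals, each of which is $(\varepsilon/2)$-separated or is a jump.
\item If $G$ is linear and continuable, then (i) holds if and only if (ii) holds and every
jump is separated. In that case (i) holds with the partition from (b). If $\T$ has no
jumps, or if $m\le2$, then (i), (ii) and (iii) are equivalent for such $G$.
\end{enumerate}
\end{fthm}

\begin{proof}
The proof occupies Appendix~\ref{app:main}.
\end{proof}

\begin{rem}
Taking $N_{ik}=-\lambda_{ik}M_i-cI$ shows that the matrices in (i) exist exactly when, for
some $c>0$, all trajectories $g$ and times $T$ satisfy
\begin{equation}\label{mult}
\sum_{k=1}^K\sum_{i=1}^m\lambda_{ik}
\bigl(q_{i,t_k\wedge T}(g)-q_{i,t_{k-1}\wedge T}(g)\bigr)\le-c\norm{g}_T^2 .
\end{equation}
For a fixed partition, this is a convex condition on the weights.
\end{rem}

%======================================================================
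\section{Specializing the main result}\label{sec:special}

In this section scalars are real and signals take values in $\R^p$. In continuous time,
$\X=L_{2e}$, $\T=[0,\infty)$ and $\ip{x}{y}_T=\int_0^Tx^{\mathsf T}y$. In discrete time,
$\X=\ell_{2e}$, $\T=\{0,1,\dots\}$ and $\ip{x}{y}_T=\sum_{k<T}x[k]^{\mathsf T}y[k]$, so
that sample $k$ occupies the jump $(k,k+1]$. We write $\norm{x}=\sup_T\norm{x}_T$.

\paragraph{Causality and well-posedness.}
A loop of operators is \emph{well-posed} if~\eqref{loop} has a unique solution for each $u$
and this solution depends causally on $u$. For a causal linear operator $G$ on $\X^m$ we
assume the following.
\begin{enumerate}[label=(W)]
\item The loop with $\Phi_i=\kappa_iI$ is well-posed for some real $\kappa_i$ with
$\left[\begin{smallmatrix}1\\\kappa_i\end{smallmatrix}\right]^{\mathsf T}M_i
\left[\begin{smallmatrix}1\\\kappa_i\end{smallmatrix}\right]>0$.
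\end{enumerate}
This holds with $\kappa=0$ if every $(M_i)_{11}>0$. It holds for all sectors if $G$ is a
strictly proper state-space system with locally bounded coefficients. In discrete time it
always holds. Indeed, if $G_{kk}$ is the feedthrough at sample $k$, then
$\det(I-\diag(\kappa_iI)G_{kk})$ is a nonzero polynomial in $\kappa$, so almost every
$\kappa$ works for all $k$.

We call $G$ \emph{periodic} if it commutes with some delay of positive length. This includes
time-invariant plants.

\begin{cor}[$L_2$ and $\ell_2$ stability]\label{cor:causal}
Let $G$ be a causal linear operator satisfying (W). Then (ii) and (iii) are equivalent to
each of the following.
\begin{enumerate}[label=(\roman*),start=4]
\item There is $\gamma>0$ such that $\norm{y}\le\gamma\norm{u}$ whenever $\norm{u}<\infty$
and the $\Phi_i$ are causal operators in their sectors for which the loop is well-posed.
\item Statement (iv) holds with the $\Phi_i$ restricted to be linear.
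\end{enumerate}
If the sectors have finite gain, meaning that every $(M_i)_{22}<0$, they are also equivalent
to:
\begin{enumerate}[label=(\roman*),start=6]
\item For each choice of causal linear operators $\Phi_i$ in their sectors, there is
$\gamma_\Phi$ such that every solution of~\eqref{loop} satisfies
$\norm{y}_T\le\gamma_\Phi\norm{u}_T$ for all $T$.
\end{enumerate}
In continuous time, (ii) is equivalent to (i). The same is true in discrete time if $m\le2$,
if $G$ is strictly causal, or if $G$ is periodic. For periodic $G$, on either time axis, one
can take $K=1$.
\end{cor}

The proof is in Appendix~\ref{app:cor}.

\subsection{Recovering necessary and sufficient results}

Any semi-inner product space is a timed space with $\T=\{0,1\}$. For $m=1$, statement (iii)
then reads $\ip{g}{M_1g}\le-\varepsilon\norm{g}^2$, which is (i) with
$N=-M_1-\varepsilon I$. Part~(a) therefore gives (i)$\iff$(ii) for every relation $G$. For
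indefinite $M_1$ and with all relations allowed as uncertainties, this
is~\cite[Thm.~1]{CL19} together with its nonlinear
extension~\cite[Thm.~1 and Prop.~1]{CL23}. We do not use the abstract uncertainty classes
of~\cite{CL19}; for causal operators we construct the required uncertainty directly.

For LTI plants, the case $K=1$ of Corollary~\ref{cor:causal} gives the necessity of constant
multipliers for robust stability, as in~\cite{megretski,MT,shamma94}. Gain bounds correspond
to diagonal $M_i$ with $(M_i)_{11}>0$, and passivity corresponds to $M_i$ with zero diagonal.
Different types may be mixed across the channels.

\subsection{Limits of the result}

The following examples use real scalar channels and $M_i=\diag(1,-1)$. All but
Example~\ref{ex:jump} are in discrete time.

\begin{exa}[the number of pieces]\label{ex:pieces}
Split $\{0,\dots,mL-1\}$ into sets $W_1,\dots,W_m$ of size $L\ge1$. Let
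$\eta_i[k+1]=\xi_i[k]$ for $k\in W_i$, and let all other output samples be zero. Then
\[
-q_{i,t}(g)=\sum_{k<t,\;k\notin W_i}\xi_i[k]^2+\mathbf 1_{\{t-1\in W_i\}}\,\xi_i[t-1]^2 ,
\]
so (iii) holds with $\varepsilon=1/(2L+1)$. Apply~\eqref{mult} to an impulse in channel $i$
at sample $k\in W_i$. It shows that the weight of channel $i$ must drop between samples $k$
and $k+1$. Hence $K\ge mL+1>m/(3\varepsilon)$ in (i), and linear growth in $m$ is unavoidable.

For $m=L=1$, this causal linear plant is robustly stable but admits no constant $N$. The
necessity half of the $\ell_2$ corollary in~\cite{CL19}, which is stated for all causal
linear plants, therefore needs time-varying weights.
\end{exa}

\begin{exa}[jumps matter when $m=3$]\label{ex:jump}
Let $\T=\{0,1\}$, $\X=\R$ and
\[
G=\frac34\begin{bmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{bmatrix}.
\]
For $\Delta=\diag(\delta_1,\delta_2,\delta_3)$ with $|\delta_i|\le1$,
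\[
\det(I-\Delta G)=1+\tfrac9{16}(\delta_1\delta_2+\delta_2\delta_3+\delta_1\delta_3)
\ge\tfrac7{16}.
\]
If $D_1(g)=0$, then $\xi=\Delta G\xi$ for some such $\Delta$, so $g=0$. By compactness, (iii)
holds. Statement (i) would give $G^{\mathsf T}\Lambda G\prec\Lambda$ with $\Lambda\succ0$,
which is impossible because $G$ has spectral radius $3\sqrt3/4>1$. This is the familiar gap
between a structured singular value and its scaled upper bound~\cite{PD}.
\end{exa}

\begin{exa}[linearity is needed]
Let $m=1$. If $k$ is the first sample with $\xi[k]\ne0$, put $\eta[k+1]=\xi[k]$, and let all
other output samples be zero. This operator is causal, time-invariant, and continuable with
$\kappa=0$. As in Example~\ref{ex:pieces}, (iii) holds with $\varepsilon=1/3$. Impulses force
the weight to drop at every sample, so (i) fails.
\end{exa}

\begin{exa}[continuability is needed]
Let $m=1$, and let the trajectories be the multiples of $g=(\eta,\xi)$, where
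$\xi=(1,0,2,0,4,0,\dots)$ and $\eta=(0,1,0,2,0,4,\dots)$. Then $q_{1,2k+1}(g)=-4^k$,
$q_{1,2k+2}(g)=0$ and $\norm{g}_{2k+2}^2\le\frac83\,4^k$, so (iii) holds. For any finite
partition, the left side of~\eqref{mult} is eventually constant along even $T$, while
$\norm{g}_T\to\infty$. So (i) fails.
\end{exa}

%======================================================================
\section{Weighted stability result}\label{sec:weighted}

Let $\omega$ be a positive continuous function of time. In the setting of
Section~\ref{sec:special}, put $\ip{x}{y}_{\omega,T}:=\ip{\omega x}{\omega y}_T$. The
exponential weight $\omega(t)=\rho^{-t}$ was considered in~\cite{CL19}. A weight such as
$(1+t)^\alpha$ describes polynomial decay.

\begin{cor}[Weighted stability]
Let $G$ be a causal linear operator satisfying (W). Corollary~\ref{cor:causal} remains true
when the sectors and statements (i)--(vi) are all formed with
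$\ip{\cdot}{\cdot}_{\omega,T}$, provided that ``periodic'' refers to $\omega G\omega^{-1}$.
\end{cor}

\begin{proof}
Multiplication by $\omega$ is a memoryless bijection of $\X$ that carries the weighted
semi-inner products to the unweighted ones. Conjugation by it preserves linearity, causality,
strict causality, well-posedness and constant gains. Apply Corollary~\ref{cor:causal} to
$\omega G\omega^{-1}$.
\end{proof}

If $G$ is LTI and $\omega$ is exponential, then $\omega G\omega^{-1}$ is LTI and constant
multipliers suffice. For other weights it is generally time-varying, so the time-varying
theorem is useful even for LTI plants.

%======================================================================
\section{Conclusion}

For continuable linear plants and nondegenerate sectors, nonincreasing piecewise constant
multipliers characterize robust boundedness, apart from a static obstruction at finitely many
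jumps. That obstruction is absent in continuous time and for at most two sectors. When
multipliers exist, the worst-case number of pieces lies between constant multiples of
$m/\varepsilon$ and $m/\varepsilon^2$. We have not determined the correct power of
$\varepsilon$, and we do not claim that the multipliers certify the optimal value of the gain.

\appendix
%======================================================================
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $a_+=\max(a,0)$ and $a_-=\max(-a,0)$. Expanding $q_{i,t}(g+v)$ and using
Cauchy--Schwarz, first in each channel and then over $i$, gives
\begin{equation}\label{pert}
D_T(g)\le D_T(g+v)+2\norm{v}_T\norm{g}_T+\norm{v}_T^2
\qquad(g,v\in\X^m\times\X^m).
\end{equation}
Solutions of~\eqref{loop} correspond exactly to pairs consisting of a trajectory $g=(y_1,e_1)$
and an element $\varphi=(e_2,y_2)$ with every $\varphi_i\in\Phi_i$. The input is determined by
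$\varphi-g=(u_2,-u_1)$, and $y=g-(0,u_1)$. Therefore
\begin{equation}\label{dist}
\norm{u}_T=\norm{\varphi-g}_T,\qquad \bigl|\norm{y}_T-\norm{g}_T\bigr|\le\norm{u}_T .
\end{equation}

\paragraph{Sufficiency: (i)$\implies$(iii)$\implies$(ii).}
Put $\lambda_{i,K+1}=0$. By summation by parts, the left side of~\eqref{mult} equals
\[
\sum_{i,k}(\lambda_{ik}-\lambda_{i,k+1})\,q_{i,t_k\wedge T}(g)
\ge-\bigl(\max_i\lambda_{i1}\bigr)D_T(g).
\]
So (i) implies (iii).

Now assume (iii) and take a solution of~\eqref{loop}. Since $D_T(\varphi)=0$,
inequality~\eqref{pert} with $v=\varphi-g$ gives
$\varepsilon\norm{g}_T^2\le2\norm{u}_T\norm{g}_T+\norm{u}_T^2$. Hence
$\norm{g}_T\le(3/\varepsilon)\norm{u}_T$, and~\eqref{dist} gives
$\norm{y}_T\le(4/\varepsilon)\norm{u}_T$.

\paragraph{Necessity of the deficit bound: (ii)$\implies$(iii).}
We move a trajectory into the sectors by deleting an initial portion of one coordinate.

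\begin{lem}[trimming]\label{lem:trim}
Given $w\in\X$, $T\in\T$ and $d\ge0$, there is $w'\in\X$ such that $\norm{w-w'}_T^2\le d$ and
$\norm{w'}_t^2=(\norm{w}_t^2-d)_+$ for all $t\le T$.
\end{lem}

\begin{proof}
If $d\ge\norm{w}_T^2$, take $w'=0$. Otherwise let $s<T$ be the last time with
$\norm{w}_s^2\le d$. If equality holds, take $w'=w-w|_s$. If not, continuity implies that $s$
begins a jump $(s,s']$, and $\norm{w}_{s'}^2>d$. Put $b=\norm{w}_{s,s'}^2$, choose
$\theta\in(0,1)$ with $\theta^2b=\norm{w}_{s'}^2-d$, and take
\[
w'=\theta\,(w|_{s'}-w|_s)+(w-w|_{s'}).
\]
Its seminorms are as required, and
$\norm{w-w'}_T^2=\norm{w}_s^2+(1-\theta)^2b\le\norm{w}_s^2+(1-\theta^2)b=d$.
\end{proof}

Diagonalizing $M_i$ gives $S_i$ with $S_i^*M_iS_i=\diag(1,-1)$ and $\norm{S_i}^2\le\nu$. Fix a
trajectory $g$ and a time $T$. Write $g_i=S_i(z_i,w_i)$ and
$d_i=\max_{t\le T}(\norm{w_i}_t^2-\norm{z_i}_t^2)$, so that $\sum_id_i=D_T(g)$. Apply
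Lemma~\ref{lem:trim} to $w_i$ and $d_i$. Then $\norm{w_i'}_t\le\norm{z_i}_t$ for $t\le T$. Put
$\varphi_i=S_i(z_i|_T,w_i'|_T)$. The relation $\Phi_i=\{\varphi_i\}$ lies in its sector, so
by (ii) and~\eqref{dist},
\[
\norm{g}_T^2\le(1+\gamma)^2\norm{\varphi-g}_T^2\le\nu(1+\gamma)^2D_T(g).
\]
This completes part~(a).

\paragraph{Necessity of the multipliers.}
From now on $G$ is linear and continuable. The sets $\F_s$ are subspaces that increase with
$s$. By the choice of $\kappa_i$,
\begin{equation}\label{free}
t\mapsto q_{i,t}(f)\text{ is nondecreasing for }t\ge s\qquad(f\in\F_s).
\end{equation}
Thus $D_T(f)\le D_s(f)\le\norm{f}_s^2$ for $f\in\F_s$. So (iii) implies, with
$A=1/\varepsilon$, that
\begin{equation}\label{tail}
\norm{f}_T^2\le A\norm{f}_s^2\qquad(f\in\F_s,\ s,T\in\T).
\end{equation}
Note also that every subinterval of a $\delta$-separated interval is $\delta$-separated.

\begin{lem}[random trajectory]\label{lem:random}
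Suppose a bounded interval $(s,t]$ is not $\delta$-separated. Then there is a random
$h\in\F_t$, taking finitely many values and distributed like $-h$, such that
\[
\norm{h}_s=0,\qquad\norm{h}_t=1,\qquad\sum_i\bigl(\E\,q_{i,t}(h)\bigr)_-\le\delta .
\]
\end{lem}

\begin{proof}
Let $W\subseteq\R^m$ be the bounded set of vectors $(q_{i,t}(h))_i$ with $h\in\F_t$,
$\norm{h}_s=0$ and $\norm{h}_t=1$. Suppose some $\lambda\in[0,1]^m$ satisfies
$\lambda\cdot x\le-\delta$ for all $x\in W$. Let $g$ be a trajectory at rest until $s$, let
$s\le T\le t$, and let $f\in\F_T\subseteq\F_t$ be a continuation of $g$ from $T$.
By~\eqref{free} and homogeneity,
\[
\sum_i\lambda_iq_{i,T}(g)=\sum_i\lambda_iq_{i,T}(f)\le\sum_i\lambda_iq_{i,t}(f)
\le-\delta\norm{f}_t^2\le-\delta\norm{g}_T^2 .
\]
This makes $(s,t]$ $\delta$-separated, a contradiction.

Hence $W$ is nonempty, and its closed convex hull $C$ satisfies
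$\max_{x\in C}\lambda\cdot x>-\delta$ for each $\lambda\in[0,1]^m$. The minimax theorem for a
bilinear function on compact convex sets gives
\[
\max_{x\in C}\Bigl(-\sum_i(x_i)_-\Bigr)
=\max_{x\in C}\min_{\lambda\in[0,1]^m}\lambda\cdot x
=\min_{\lambda\in[0,1]^m}\max_{x\in C}\lambda\cdot x>-\delta .
\]
The inequality is strict, so some finite convex combination $x$ of points of $W$ has
$\sum_i(x_i)_-<\delta$. Draw $h$ according to this combination and multiply it by an
independent uniform sign.
\end{proof}

The next lemma replaces the use of time shifts.

\begin{lem}[counting]\label{lem:count}
Assume (iii) and let $\delta=\varepsilon/2$. If there are $n$ pairwise disjoint bounded
intervals, none of them $\delta$-separated, then $n\le180\,m/\varepsilon^2$.
\end{lem}

\begin{proof}
After enlarging the intervals, we may assume they are $(r_{j-1},r_j]$ with
$0=r_0<\dots<r_n$. Take independent $h^1,\dots,h^n$ from Lemma~\ref{lem:random}, one for each
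interval, and put
\[
x_{ji}=\E\,q_{i,r_j}(h^j),\qquad g=\sum_{j=1}^nh^j,\qquad
f^j=\sum_{l<j}h^l\in\F_{r_{j-1}},\qquad a_j=\norm{f^j}_{r_{j-1},r_j}.
\]
Up to time $r_j$, the trajectory $g$ agrees with $f^j+h^j$. Since $h^j$ is symmetric and
independent of $f^j$,
\[
\mathcal E:=\E\norm{g}_{r_n}^2=\sum_{j=1}^n\bigl(\E a_j^2+1\bigr)\ge n .
\]
For $t\in(r_{j-1},r_j]$, apply~\eqref{free} to $f^j$ to get
\[
q_{i,t}(g)-q_{i,r_{j-1}}(g)\ge X_{ji}(t)
:=2\operatorname{Re}\ip{f^j_i}{M_ih^j_i}_{r_{j-1},t}+q_{i,t}(h^j).
\]
By Cauchy--Schwarz and $\norm{h^j}_{r_j}=1$,
\[
|X_{ji}(t)|\le b_{ji}:=(2a_j+1)\norm{h^j_i}_{r_j},\qquad
\sum_ib_{ji}^2=(2a_j+1)^2\le5(a_j^2+1).
\]
So the numbers $B_i:=\sum_j\E b_{ji}^2$ satisfy $\sum_iB_i\le5\mathcal E$.

Given $h^1,\dots,h^{j-1}$, the conditional mean of $X_{ji}(r_j)$ is $x_{ji}$. Hence
$Y_{ki}:=\sum_{j\le k}(X_{ji}(r_j)-x_{ji})$ is a martingale in $k$, with
$\E Y_{ni}^2\le B_i$. Doob's inequality $\E\max_kY_{ki}^2\le4\,\E Y_{ni}^2$ gives
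$\E\max_k|Y_{ki}|\le2\sqrt{B_i}$. Also $\E\max_jb_{ji}\le\sqrt{B_i}$. Adding the increments
over the completed intervals and the current one, we find
\[
\max_{t\le r_n}\bigl(-q_{i,t}(g)\bigr)\le\sum_j(x_{ji})_-+\max_k|Y_{ki}|+\max_jb_{ji}.
\]
Every realization of $g$ is a trajectory, so (iii) yields
\[
\varepsilon\mathcal E\le\E D_{r_n}(g)\le\delta n+3\sum_i\sqrt{B_i}
\le\tfrac{\varepsilon}{2}\mathcal E+3\sqrt{5m\mathcal E}.
\]
Therefore $n\le\mathcal E\le180\,m/\varepsilon^2$.
\end{proof}

\begin{proof}[Proof of part~(b)]
Call an interval \emph{good} if it is $(\varepsilon/2)$-separated. We first show that goodness
survives two kinds of limit. In each case, pass to a subsequence along which the vectors
$\lambda$ in~\eqref{sep} converge.
\begin{enumerate}[label=(L\arabic*)]
\item If the intervals $(s,t_l]$ are good and $t_l\uparrow t\le\infty$, then $(s,t]$ is good.
Indeed, \eqref{sep} passes to the limit for $T<t$, and extends to a finite $T=t$ by continuity.
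\item If the intervals $(s_l,t]$ are good and $s_l\downarrow s$, then $(s,t]$ is good. Indeed,
let $g$ be a trajectory at rest until $s$, and let $f^l$ be a continuation of $g$ from $s_l$.
By~\eqref{tail}, $\norm{f^l}_T^2\le A\norm{g}_{s_l}^2\to0$. Apply~\eqref{sep} to $g-f^l$, which
is at rest until $s_l$, and take the limit.
\end{enumerate}

Let $s<\sup\T$, and suppose no interval $(s,t]$ with $t>s$ is good. We claim that $s$ begins a
jump. Otherwise, by (L2), each finite $t>s$ admits $s'\in(s,t)$ such that $(s',t]$ is not good.
Repeating this with $s'$ in place of $t$ gives infinitely many disjoint intervals that are not
good, contrary to Lemma~\ref{lem:count}.

Now start from $t_0=0$. Given $t_{k-1}<\sup\T$, let $(t_{k-1},t_k]$ be the longest nonempty
good interval starting at $t_{k-1}$. By (L1), a longest one exists if any exists. If none
exists, take the jump that begins at $t_{k-1}$. In either case, $(t_{k-1},t]$ is not good for
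any $t>t_k$. So the union of any two consecutive pieces contains a bounded interval that is not
good. By Lemma~\ref{lem:count}, the construction reaches $\sup\T$ after $K$ steps, where
$\lfloor K/2\rfloor\le180\,m/\varepsilon^2$.
\end{proof}

\begin{lem}[gluing]\label{lem:glue}
If~\eqref{tail} holds and every piece of a finite partition $0=t_0<\dots<t_K=\sup\T$ is
separated, then (i) holds with this partition.
\end{lem}

\begin{proof}
Choose $\delta\le1$ such that all pieces are $\delta$-separated. Add $\delta/2$ to each entry
of the vector $\lambda$ for piece $k$, and call the results $\mu_{ik}\in[\delta/2,2]$. Fix $T$
and write
\[
|g|_k=\norm{g}_{t_{k-1}\wedge T,\;t_k\wedge T},\qquad
Q_k(g)=\sum_i\mu_{ik}\ip{g_i}{M_ig_i}_{t_{k-1}\wedge T,\;t_k\wedge T}.
\]
Then $Q_k(h)\le-\frac\delta2|h|_k^2$ for every trajectory $h$ at rest until $t_{k-1}$.

Let $g$ be any trajectory and suppose $t_{k-1}\le T$. Write $g=f+h$, where $f$ is a
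continuation of $g$ from $t_{k-1}$. Using
$4|f|_k|h|_k\le\frac\delta4|h|_k^2+\frac{16}\delta|f|_k^2$ and
$|h|_k^2\ge\frac12|g|_k^2-|f|_k^2$, we obtain
\[
Q_k(g)\le-\tfrac\delta2|h|_k^2+4|f|_k|h|_k+2|f|_k^2
\le-\tfrac\delta8|g|_k^2+\tfrac{19}\delta|f|_k^2 .
\]
By~\eqref{tail}, with $C=19A/\delta$,
\[
Q_k(g)\le-\tfrac\delta8|g|_k^2+C\sum_{l<k}|g|_l^2 .
\]
This also holds, trivially, when $t_{k-1}>T$. Choose $0<\theta\le\delta/4$ with
$C\theta/(1-\theta)\le\delta/16$. Then
\[
\sum_k\theta^kQ_k(g)
\le-\sum_k\theta^k\Bigl(\frac\delta8-\frac{C\theta}{1-\theta}\Bigr)|g|_k^2
\le-\frac{\delta\theta^K}{16}\norm{g}_T^2 .
\]
This is~\eqref{mult} with $\lambda_{ik}=\theta^k\mu_{ik}$. These weights are nonincreasing
because $\theta\mu_{i,k+1}\le\delta/2\le\mu_{ik}$.
\end{proof}

\begin{proof}[Proof of part~(c)]
If (ii) holds and all jumps are separated, then parts (a) and (b) and Lemma~\ref{lem:glue}
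give (i). Conversely, (i) gives (ii) by part~(a). Moreover, each jump $(s,t]$ lies within one
piece. Applying~\eqref{mult} at $T=t$ to trajectories at rest until $s$, and rescaling the
weights, shows that the jump is separated.

It remains to show that (iii) makes every jump $(s,t]$ separated when $m\le2$. On the subspace
$V$ of trajectories at rest until $s$, statement (iii) gives
$\sum_i(q_{i,t}(g))_-\ge\varepsilon\norm{g}_t^2$. For $m=1$ this is separation. For $m=2$, it
shows that the quadratic forms $p_i(g)=q_{i,t}(g)+\frac\varepsilon2\norm{g}_t^2$ are never both
positive on $V$. Dines' theorem~\cite{dines} states that the joint range of two real quadratic
forms on a finite-dimensional real vector space is a convex cone. Restricting to real planes
shows that the same holds on $V$. This cone misses the open positive quadrant, so there is
$\lambda\ge0$ with $\lambda_1+\lambda_2=1$ and $\lambda_1p_1+\lambda_2p_2\le0$ on $V$. Thus the
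jump is $(\varepsilon/2)$-separated.
\end{proof}

%======================================================================
\section{Proof of Corollary~\ref{cor:causal}}\label{app:cor}

Call the loop in (W) \emph{nominal}. A trajectory $g=(\eta,\xi)$ is the pair $(y_1,e_1)$ of the
nominal loop with input $u=(\xi-\kappa\eta,0)$. Truncating this input at $s$ produces a
continuation of $g$ from $s$. So $G$ is continuable.

The implications (ii)$\implies$(iv)$\implies$(v) and (ii)$\implies$(vi) are immediate. For the
converses, we must realize trimmed signals by causal operators.

\begin{lem}[causal interpolation]\label{lem:interp}
Let $z,w\in\X$ be at rest until $s$, let $T>s$, and put
$d=\max_{t\le T}(\norm{w}_t^2-\norm{z}_t^2)$. Let $\sigma>0$ in continuous time and $\sigma=0$
in discrete time. There is a causal linear operator $\Delta$ on $\X$, which reads and writes
only on $(s,T]$, such that
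\[
\norm{\Delta x}_t\le\norm{x}_t\ \text{ for all }x,t,\qquad\norm{w-\Delta z}_T^2\le d+\sigma .
\]
In continuous time, given any sufficiently fine finite partition of $(s,T]$, one can choose
$\Delta$ strictly block lower triangular with respect to it.
\end{lem}

\begin{proof}
Divide $(s,T]$ into cells: single samples in discrete time, and finitely many intervals on each
of which $w$ has energy at most $\sigma$ in continuous time. Obtain $w'$ from
Lemma~\ref{lem:trim} with $d+\sigma$ in place of $d$. Let $z^j$ and $w^k$ be the restrictions of
$z$ and $w'$ to cells $j$ and $k$, with energies $\alpha_j$ and $\beta_k$. For every $k$,
\[
\sum_{l\le k}\beta_l\le\sum_{j\le k}\alpha_j\quad\text{(discrete time)},\qquad
\sum_{l\le k}\beta_l\le\sum_{j<k}\alpha_j\quad\text{(continuous time)}.
\]
We can therefore meet the demands $\beta_1,\beta_2,\dots$ in order from the supplies
$\alpha_j$. This gives $\pi_{kj}\ge0$, supported on $j\le k$ or on $j<k$ respectively, with
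$\sum_j\pi_{kj}=\beta_k$ and $\sum_k\pi_{kj}\le\alpha_j$. Define
\[
\Delta x=\sum_{\pi_{kj}>0}\frac{\pi_{kj}}{\beta_k}\,c_j(x)\,w^k,\qquad
c_j(x)=\frac{\ip{z^j}{x}_T}{\alpha_j},
\]
with $c_j=0$ if $\alpha_j=0$. This operator is causal, has the stated triangular form, and
satisfies $\Delta z=w'$ up to time $T$. By the inequalities of Jensen and Bessel,
\[
\norm{\Delta x}^2\le\sum_{k,j}\pi_{kj}c_j(x)^2\le\sum_j\alpha_jc_j(x)^2\le\norm{x}^2 .
\]
Applying this to $x|_t$ and using causality gives the bound on every horizon.
\end{proof}

Normalize $(1,\kappa_i)$ and complete it to an $M_i$-orthogonal basis. This gives
\[
S_i=\begin{bmatrix}a_i&b_i\\a_i\kappa_i&c_i\end{bmatrix},\qquad a_i\ne0,\qquad
S_i^{\mathsf T}M_iS_i=\diag(1,-1).
\]
Put $\nu'=\max_i\norm{S_i}^2$. Suppose $\Delta_i$ is linear and contractive on every horizon,
and $a_iI+b_i\Delta_i$ has a causal inverse. Then
\begin{equation}\label{Phi}
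\Phi_i=(a_i\kappa_iI+c_i\Delta_i)(a_iI+b_i\Delta_i)^{-1}
\end{equation}
is a causal linear operator with graph $\{S_i(x,\Delta_ix):x\in\X\}$, so it lies in its sector.

Let $g$ be a trajectory at rest until $s$. Write $g_i=S_i(z_i,w_i)$, take $\Delta_i$ from
Lemma~\ref{lem:interp}, and put $\varphi_i=S_i(z_i,\Delta_iz_i)$. Whenever~\eqref{Phi} is
defined, $g$ and $\varphi$ give a solution of~\eqref{loop}, and by~\eqref{dist},
\begin{equation}\label{small}
\norm{u}_T^2=\norm{\varphi-g}_T^2\le\nu'\bigl(D_T(g)+m\sigma\bigr).
\end{equation}

\paragraph{Proof that (v)$\implies$(iii).}
Fix $g$ and $T>0$, and use this construction with $s=0$. Let $\Delta=\diag(\Delta_i)$, and read
$a,b,c,\kappa$ as diagonal matrices. We must check that~\eqref{Phi} is defined and that the loop
is well-posed.

Writing $(e_{2,i},y_{2,i})=S_i(x_i,\Delta_ix_i)$ is the same as requiring
\[
y_2=\kappa e_2+(c-\kappa b)\Delta x,\qquad x=a^{-1}(e_2-b\Delta x).
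\]
The first equation turns~\eqref{loop} into the nominal loop with input
$(u_1+(c-\kappa b)\Delta x,\,u_2)$. By (W), the second then becomes $x=H\Delta x+H'u$ for causal
linear operators $H,H'$ that do not depend on $\Delta$. So it suffices that $a+b\Delta$ and
$I-H\Delta$ have causal inverses.

In continuous time, use one partition for all channels. Both $\Delta$ and $\Delta H$ lengthen
the initial rest of a signal by one cell, and their outputs vanish after $T$. Hence $\Delta$,
$\Delta H$ and $H\Delta$ are nilpotent, and finite Neumann series give the inverses.

In discrete time, replace $\Delta$ by $r\Delta$ with $0<r<1$. Both operators are block lower
triangular, and their diagonal blocks after $T$ are invertible. Each of the finitely many other
diagonal blocks has a determinant that is a polynomial in $r$, nonzero at $r=0$. So all but
finitely many $r$ work, and the bound~\eqref{small} is recovered as $r\uparrow1$.

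Applying (v) to $u|_T$ and using causality gives $\norm{y}_T\le\gamma\norm{u}_T$. Now
use~\eqref{dist} and~\eqref{small}, and let $\sigma\downarrow0$ or $r\uparrow1$. We obtain
$\norm{g}_T^2\le\nu'(1+\gamma)^2D_T(g)$, which is (iii).

\paragraph{Proof that (vi)$\implies$(iii).}
Assume $(M_i)_{22}<0$. Since $S_i(-b_i,a_i)=(0,\det S_i)$, we have
$b_i^2-a_i^2=(M_i)_{22}(\det S_i)^2<0$. A Neumann series therefore defines~\eqref{Phi} for every
linear $\Delta_i$ that is contractive on every horizon. Also, (vi) for the nominal loop
gives~\eqref{tail} for some $A$, because the input $\xi-\kappa\eta$ of any $f\in\F_s$ vanishes
after $s$.

An \emph{$n$-witness on $(s,T]$} is a trajectory $g$, at rest until $s$, with
$D_T(g)<\norm{g}_T^2/n$. We claim that there is no sequence of $n$-witnesses $g^n$,
$n=1,2,\dots$, on pairwise disjoint intervals $(s_n,T_n]$. Otherwise, construct $\Delta_i^n$ for
each witness, with $\sigma$ so small that $D_{T_n}(g^n)+m\sigma<\norm{g^n}_{T_n}^2/n$. By
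disjointness, $\Delta_i=\sum_n\Delta_i^n$ is contractive on every horizon. On signals at rest
until $s_n$, it agrees with $\Delta_i^n$ up to time $T_n$. By~\eqref{small}, the one loop defined
by these $\Delta_i$ has solutions with $\norm{u}_{T_n}^2<\nu'\norm{g^n}_{T_n}^2/n$ for every $n$.
In view of~\eqref{dist}, this contradicts (vi).

Call $(s,t]$ \emph{regular} if the inequality in (iii) holds, with some $\varepsilon>0$, for all
trajectories at rest until $s$ and all $T\le t$. Subintervals of regular intervals are regular.
We show that the time axis has a finite partition into regular intervals.

Consider continuous time first, and fix $t\in(0,\infty]$. Suppose no $(s,t]$ with $s<t$ is
regular. Then we can choose successive $n$-witnesses on $(s_n,T_n]$ with $s_{n+1}=T_n$, where
continuity lets us keep $T_n<t$. This contradicts the claim. Next fix $s<\infty$, and suppose no
$(s,t]$ with $t>s$ is regular. Take an $n$-witness on $(s,T_n]$ and subtract its continuation
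from a time $s_n$ slightly greater than $s$. By~\eqref{tail} and~\eqref{pert}, the result is an
$n$-witness on $(s_n,T_n]$. Choosing $T_{n+1}\le s_n$ again contradicts the claim. So every point
of $[0,\infty]$ has regular one-sided neighborhoods, and compactness gives the partition.

In discrete time, the first of these arguments shows that some $(s,\infty]$ is regular. Each jump
$(k,k+1]$ is regular too. Otherwise, by finite dimensionality, some trajectory at rest until $k$
would have $\norm{g}_{k+1}=1$ and $D_{k+1}(g)=0$. Then~\eqref{small} would give a solution with
$\norm{u}_{k+1}=0$ and $\norm{y}_{k+1}=1$, contrary to (vi).

Finally, the union of adjacent regular intervals $(r,s]$ and $(s,t]$ is regular. Let
$\varepsilon$ work for both, let $g$ be a trajectory at rest until $r$, and let $s<T\le t$. Write
$g=f+h$, where $f$ is a continuation of $g$ from $s$. By~\eqref{tail} and~\eqref{pert},
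\[
\norm{f}_T^2\le A\norm{g}_s^2\le\frac A\varepsilon D_T(g),\qquad
\varepsilon\norm{h}_T^2\le D_T(h)\le D_T(g)+2\norm{f}_T\norm{h}_T+\norm{f}_T^2 .
\]
So $\norm{h}_T^2$, and hence $\norm{g}_T^2$, is at most a fixed multiple of $D_T(g)$. By
induction the whole time axis is regular, which is (iii).

\paragraph{Equivalence with (i).}
By Theorem~\ref{thm:main}(a), it remains to derive (i) from (iii). Continuous time and the case
$m\le2$ are covered by Theorem~\ref{thm:main}(c).

If $G$ is strictly causal in discrete time, a trajectory at rest until $k$ has $\eta[k]=0$, while
$\xi[k]$ is arbitrary. Thus $q_{i,k+1}(g)=(M_i)_{22}|\xi_i[k]|^2$. Statement (iii) forces every
$(M_i)_{22}<0$, so every jump is separated and Theorem~\ref{thm:main}(c) applies.

If $G$ is periodic, consider the last piece of the partition in Theorem~\ref{thm:main}(b). It is
unbounded, so it is not a jump and must be separated. Delaying any trajectory by a fixed large
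multiple of the period puts it at rest until the start of that piece. Hence $(0,\infty]$ is
separated, and Lemma~\ref{lem:glue} gives (i) with $K=1$.\qed

%======================================================================
\end{document}
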